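# The Case-Crossover Design under Unmeasured Markov Confounding: Identification and Minimax Rates from a Single Terminal Event

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-crossover studies adjust for unmeasured confounders that stay fixed, but not for those that change. We show that a large class of changing confounders can also be removed, using only cases and their treatments up to a single terminal event. We assume that the confounder is a time-homogeneous Markov chain, on a general state space, that is unaffected by treatment and satisfies a positive autocorrelation condition. Treatment and hazard depend on the past only through its current state. With $n$ cases, a Mantel-Haenszel estimator that puts signed weights on about $\log n$ control times is then consistent for an average of state-specific causal odds ratios. The outcome need not be rare, the effect constant, or the cohort stationary. We also determine the cost of this adjustment. Under boundedness conditions and up to logarithmic factors, the minimax rate is $n^{-(2/\pi)\arctan\sqrt\kappa}$ for reversible confounders and $n^{-\kappa/(1+\kappa)}$ for confounders that usually stay in place, where $\kappa\in(0,1)$ measures persistence. These rates are also the detection boundaries for the causal null hypothesis. The test that attains them remains valid for arbitrary treatment dynamics.

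## 1 Introduction

A case-crossover study (Maclure, 1991) compares each case's treatment at the time of the outcome with the same person's treatment at earlier control times. Mittleman et al. (1993) used the design to ask whether exercise triggers myocardial infarction (MI), and their study will be our running example.

Shahn, Hernán, and Robins (2020) gave the design a counterfactual foundation. Their conditions include a constant hazard ratio, no time trend in treatment, and no unmeasured post-baseline confounding. They also found that a hidden cause of the outcome, such as a blood clot, can bias non-null estimates unless the outcome is rare even in its presence. They concluded that the design is more trustworthy for testing than for estimation.

In their analysis the clot does not affect exercise. If it makes a person feel unwell and stay home, even the test fails. This is a form of protopathic bias (Horwitz and Feinstein, 1980). Iannelli and Ai (2026) document a similar problem in studies of online activity. Existing refinements of self-controlled designs address other threats, namely time trends (Suissa, 1995; Denz et al., 2026) and serial dependence in treatment (Vines and Farrington, 2001; Kubota et al., 2021).

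The closest work on hidden time-varying confounding uses negative controls (Flanders et al., 2017; Miao and Tchetgen Tchetgen, 2017). In a time series, Miao and Tchetgen Tchetgen (2018) take the next treatment and the previous outcome as proxies for the confounder. They then learn a "confounding bridge" under a completeness condition or a parametric model. Neither proxy is available when follow-up ends at the outcome, since a case has no next treatment and its previous outcome is always zero. General results for hidden Markov models, such as those of Hu and Shum (2012), require the observations to be rich enough to recover the hidden dynamics. We observe only one binary variable at each time.

Our approach does not recover the hidden dynamics. The ideal control time would be at lag zero, where the confounder has had no chance to change. That comparison cannot be observed, but we show that the comparisons at positive lags determine it when the confounder is persistent. Extrapolation to an unobservable setting is familiar from measurement error correction (Cook and Stefanski, 1994), and the idea that confounding vanishes at fine scales appears in spatial statistics (Guan et al., 2023). Here the extrapolation removes confounding and selection on survival together, and we find the exact exponent of its statistical cost.

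Section 2 describes the data and the estimator, and Section 3 defines the estimands. Section 4 states the assumptions and the identification theorem. Section 5 gives the minimax rates and treats arbitrary treatment dynamics. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Data Generating Process

### 2.1 Notation

Members of a cohort are independent and identically distributed. At each time $k=0,1,\ldots$, a subject still at risk has an unobserved state $U_k$, then a binary treatment $A_k$, then a binary outcome $Y_k$. Observation stops at $T=\min\{k:Y_k=1\}$.

The state takes values in any standard Borel space. It contains the baseline confounders as well as those that change, and its initial law is $\mu$. Let $Y_k^a$ be the outcome at time $k$ had $A_k$ been set to $a$, with earlier treatments as observed. Write $\mathcal H_k=(\bar U_k,\bar A_{k-1},\bar Y_{k-1})$, where bars denote histories. For a measure $\nu$, write $\nu[g]=\int g\,d\nu$.

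### 2.2 A Case-Crossover Estimator with Signed Weights

We study the effect of treatment at times $0,\ldots,k^*$. Let $m$ be the look-back length. Follow-up continues to a time $k^\dagger\ge k^*+m$, and $q=P(T\le k^\dagger)$. The estimator is computed in three steps.

- Sample $n$ independent cases from those with $T\le k^\dagger$. Record $T$, $A_T$, and the treatments at up to $m$ preceding times.
- Choose weights $w_1,\ldots,w_m$, which may be negative. For each case form the control treatment
$$B=\sum_{j=1}^m w_jA_{T-j}\mathbb 1\{0\le T-j\le k^*\}.$$
- With $\mathbb P_n$ denoting the average over cases, set
$$\hat\psi=\frac{\hat C_{10}}{\hat C_{01}},\qquad \hat C_{10}=\mathbb P_n\big[A_T(\mathbb 1\{T\le k^*\}-B)\big],\qquad \hat C_{01}=\mathbb P_n\big[(1-A_T)B\big].\tag{1}$$

The indicators matter only near the two ends of follow-up. Apart from them, the choice $w_j=1/m$ gives the usual Mantel-Haenszel estimator.

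## 3 Two Natural Estimands

Let $p(u)$ be the probability of treatment in state $u$, and $\lambda^a(u)$ the counterfactual hazard under treatment $a$. Put $\bar\lambda=\sup_{a,u}\lambda^a(u)$. With $p_1=p$ and $p_0=1-p$, define
$$e_a=p_a\lambda^a,\qquad s_a=p_a(1-\lambda^a),\qquad s=s_0+s_1.$$
Thus $e_a$ is the probability of receiving $a$ and failing, and $s_a$ is the probability of receiving $a$ and surviving. Person-time at risk is described by the measure
$$\nu=\sum_{k=0}^{k^*}P(T\ge k,\ U_k\in\cdot\,).$$

Suppose an oracle matched each case occurring by time $k^*$ to a survivor in exactly the same hidden state. The two kinds of discordant pair would have frequencies
$$C_{10}=\nu[s_0e_1/s],\qquad C_{01}=\nu[s_1e_0/s].$$
Our main estimand is the oracle's Mantel-Haenszel ratio
$$\psi=C_{10}/C_{01}.$$
We assume that $\bar\lambda<1$ and $C_{01}>0$. When $\lambda^0>0$, $\psi$ is a weighted average of the causal odds ratios $\lambda^1(1-\lambda^0)/\{\lambda^0(1-\lambda^1)\}$, with nonnegative weights. If these ratios are equal, $\psi$ is their common value.

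Shahn et al. point out that Mantel-Haenszel weights depend on treatment probabilities. Their preferred target is the relative risk in a trial that randomizes treatment at one time among those still at risk. Pooled over times $0,\ldots,k^*$, this is $\rho=\nu[\lambda^1]/\nu[\lambda^0]$. We will identify its analogue for odds,
$$\rho_{\rm odds}=\frac{\nu[s\lambda^1/(1-\lambda^1)]}{\nu[s\lambda^0/(1-\lambda^0)]}.$$
Since $s$ and $1-\lambda^a$ lie in $[1-\bar\lambda,1]$,
$$(1-\bar\lambda)^2\le\rho_{\rm odds}/\rho\le(1-\bar\lambda)^{-2}.$$
The two are close whenever the risk in a single period is uniformly small, however large the cumulative risk.

## 4 Derivation of the Limit of the Signed Estimator

### 4.1 Assumptions

**(A1) Consistency and Latent Exchangeability.** On $\{T\ge k\}$,
$$Y_k=Y_k^{A_k}\qquad\text{and}\qquad P(Y_k^a=1\mid\mathcal H_k,A_k)=\lambda^a(U_k).$$

The current state accounts for all confounding. The strength of that confounding is unrestricted, and the effect may vary freely across states.

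**(A2) Markov State.** For an unknown kernel $K$,
$$P(U_{k+1}\in\cdot\mid\mathcal H_k,A_k,Y_k)=K(U_k,\cdot).$$

By convention the chain continues after the outcome. Assumptions (A1) and (A2) express the transience of the effect. In the MI study, a clot may form, worsen, or dissolve, but exercise does not alter its course. The kernel does not depend on $k$.

**(A3) State-Driven Treatment.** On $\{T\ge k\}$, $P(A_k=1\mid\mathcal H_k)=p(U_k)$.

Habits and spells of illness may make exercise serially correlated. Treatment may also have a time trend, because $\mu$ need not be stationary. A direct effect of last hour's exercise on this hour's is excluded. We drop (A3) in Section 5.2.

**(A4) Persistence.** There are a probability measure $\pi$ and a constant $C$ such that $\mu\le C\pi$, $\pi K\le C\pi$, and
$$\pi[g\,Kg]>0\quad\text{for every nonzero real }g\in L^2(\pi).$$

If $\pi$ is stationary, the last condition says that every nonconstant square integrable function of the state has positive lag-one autocorrelation. The analyst need not know $\pi$. The remark in Appendix 1 verifies (A4) for:

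- any baseline confounder;
- any chain with $\inf_uK(u,\{u\})>1/2$;
- any disease that progresses through finitely many stages, with positive probability of remaining in each;
- any reversible continuous-time Markov process sampled at regular intervals, if $\mu$ has bounded density relative to its stationary law. A stationary Gaussian autoregression of order one with positive coefficient is an example.

### 4.2 The Limit of the Estimator

For the trial estimand we use runs of identical treatments that end at the outcome:
$$\hat R_a=\mathbb P_n\sum_{j=1}^mw_j\mathbb 1\{0\le T-j\le k^*,\ A_{T-j+1}=\cdots=A_T=a\}.$$

**Theorem 1.** *Assume (A1)–(A4). Fix $k^*$, let $n\to\infty$ with $k^\dagger\ge k^*+m$, and take*
$$m=\lceil\log n\rceil,\qquad t=\tfrac14\log n,\qquad w_j=(-1)^{j-1}t^j/j!.$$

*(i) $\hat\psi\to\psi$ in probability.*

*(ii) If $p$ is bounded away from 0 and 1, then $\hat R_1/\hat R_0\to\rho_{\rm odds}$ in probability.*

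*(iii) If the strict inequality in (A4) is weakened to $\ge$, neither estimand is identified, even from the full cohort.*

The proof is in Appendix 1. Its starting point is that one step of survival and one step of the confounder combine into a single operator, $Gg=K(sg)$. For $j\ge1$,
$$c_a(j):=\sum_{k=0}^{k^*}P(A_k=1,\ T=k+j,\ A_T=a)=\nu\big[s_1\,G^j(e_a/s)\big].\tag{2}$$
Case data give the left side up to the factor $q$. At $j=0$, the right side is a cell of the oracle's table. Persistence lets us extrapolate to that value without knowing $G$. In the language of negative controls, the signed sum of later outcome indicators is an approximate confounding bridge that does not have to be learned.

For illustration, take two equally likely states, with probability 0.9 of staying in place. Let the treatment probabilities be 0.8 and 0.2, let the hazards be in the ratio 9 to 1, and let treatment have no effect. For fixed weights summing to one, put $W=\sum_jw_j0.8^j$. By (2), the limit of (1) tends to $(1.48-0.84W)/(0.52+0.12W)$ as the hazards become small.

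| Control weights | Limit (true value 1) |
|---|---|
| one control at lag 24 | 2.84 |
| one control at lag 1 | 1.31 |
| $(2,-1)$ at lags 1, 2 | 1.06 |
| $(3,-3,1)$ at lags 1, 2, 3 | 1.01 |

## 5 Analysis of Precision and Robustness

### 5.1 The Cost of Time-Varying Confounding

Signed weights reduce bias but increase variance. To find the best possible trade-off, we quantify persistence by a number $\kappa\in(0,1)$, in two ways. Fix also a constant $M\ge1$.

**Reversible Confounder.** $K$ is reversible with respect to a probability measure $\pi$, $\mu\le M\pi$, and $\pi[g\,Kg]\ge\kappa\,\pi[g^2/s]$ for all $g\in L^2(\pi)$.

**Sticky Confounder.** $s(u)K(u,\{u\})\ge(1+\kappa)/2$ for all $u$.

The inequality in the first condition holds if $K$ has no spectrum below $\kappa/(1-\bar\lambda)$. The second condition says that a subject survives and stays in the same state with probability at least $(1+\kappa)/2$. It allows irreversible disease and any initial law. Each condition implies (A4). Define
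$$\gamma=\gamma(\kappa)=\begin{cases}\dfrac2\pi\arctan\sqrt\kappa&\text{in the reversible case,}\\[2mm]\dfrac{\kappa}{1+\kappa}&\text{in the sticky case.}\end{cases}$$

Choose one of the two conditions. Let $\mathcal P$ be the class of models that satisfy it, (A1)–(A3), and
$$\max\{q,\ (k^*+1)\bar\lambda\}\le M\,C_{01}.\tag{3}$$
Condition (3) keeps the oracle's discordant pairs from being negligible relative to the number of cases or to the largest hazard.

**Theorem 2.** *Let $m=\lceil(\log n)^2/2\rceil$ and $k^\dagger\ge k^*+m$. There are positive constants $c,C,n_0$, depending only on $\kappa$ and $M$, such that the following hold for $n\ge n_0$.*

*(i) With the explicit weights of Lemma 2 in Appendix 2, and with $\hat\psi$ truncated to $[0,M]$,*
$$\sup_{\mathcal P}E|\hat\psi-\psi|\le Cn^{-\gamma}(\log n)^{1/2}.$$

*(ii) Suppose $M\ge48(k^*+1)/(1-\kappa)$. Then $\mathcal P$ contains two finite-state models $P_0$ and $P_1$ with these properties.*

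- *Under $P_0$, $\lambda^1=\lambda^0$ in every state.*
- *Under $P_1$, $\lambda^1\ge\lambda^0$ in every state and $\psi\ge1+cn^{-\gamma}(\log n)^{-10}$.*
- *The laws of $n$ cases, with event times and complete treatment histories, are within $C/\log n$ in total variation. So are the laws of $n$ members of the full cohort.*

*Hence, under the condition in (ii),*
$$\inf_{\tilde\psi}\sup_{\mathcal P}E|\tilde\psi-\psi|=n^{-\gamma+o(1)},$$
*where the infimum is over all estimators based on $n$ cases.*

The proof is in Appendices 2 and 3. In both cases $2\gamma$ is a harmonic measure. It is the probability that planar Brownian motion started at 0 reaches the unit circle before it reaches a set containing the spectrum of $G$. That set is the segment $[\kappa,1]$ in the reversible case, and the disc with this diameter in the sticky case.

| $\kappa$ | 0.10 | 0.50 | 0.80 | 0.95 |
|---|---|---|---|---|
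| $\gamma$, reversible | 0.195 | 0.392 | 0.465 | 0.492 |
| $\gamma$, sticky | 0.091 | 0.333 | 0.444 | 0.487 |

Root-$n$ estimation is impossible over these classes for every $\kappa<1$. The exponent is nevertheless close to $1/2$ when the confounder changes slowly.

The lower bound uses convex duality in the manner of Donoho and Liu (1991). Complex analysis has been used for similar extremal problems in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), where the tangent discs of our sticky case also appear. The additional work here is to construct valid causal models whose entire treatment and survival histories are indistinguishable.

### 5.2 Arbitrary Treatment Dynamics

We now drop (A3). Treatment may depend in any way on calendar time, past treatments, and the whole history of the hidden state.

**Theorem 3.** *Assume (A1), (A2), and $(k^*+1)\bar\lambda\le Mq$ with $q>0$. Use the design and weights of Theorem 2(i). For a constant $C$ depending only on $\kappa$ and $M$, the following hold for $n\ge n_0$.*

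*(i) If $\lambda^1=\lambda^0$ and the chosen confounder condition holds with $s=1-\lambda^0$, then*
$$E|\hat C_{10}-\hat C_{01}|\le Cn^{-\gamma}(\log n)^{1/2}.$$

*(ii) If $\lambda^1=\beta\lambda^0$ for a constant $0<\beta\le M$, the chosen confounder condition holds with $s$ replaced by 1, and $m\bar\lambda\le n^{-1/2}$, then*
$$E|\hat C_{10}-\beta\hat C_{01}|\le Cn^{-\gamma}(\log n)^{1/2}.$$

*(iii) The test that rejects when $|\hat C_{10}-\hat C_{01}|>n^{-\gamma}\log n$ has size tending to 0 uniformly over the models in (i). Its power tends to 1 uniformly over models in $\mathcal P$ with $|\psi-1|\ge n^{-\gamma}(\log n)^2$.*

The proof is in Appendix 4. Together with Theorem 2(ii), part (iii) shows that $n^{-\gamma}$ is the detection boundary for the causal null, up to logarithms. Part (ii) returns to the traditional setting of a constant hazard ratio and a rare outcome. There $\hat\psi$ is consistent for $\beta$ under any treatment dynamics, provided the observable quantity $\hat C_{01}$ stays bounded away from zero.

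## 6 Discussion

A case-crossover analysis does not need its unmeasured confounders to be constant. Under (A1)–(A3) it is enough that they are persistent. The same weights that remove their influence on treatment also remove the survival bias found by Shahn et al., because both act through the operator $G$.

Our assumptions and theirs are not nested. We allow post-baseline confounding, common outcomes, and heterogeneous effects. They allow hidden causes of the outcome with arbitrary dynamics. A clot that lasts exactly two periods, as in their first simulation, violates (A4). So does a confounder that acts for one period and is then redrawn, and Theorem 1(iii) shows that no method can handle all such confounders. Assumption (A3) also fails if the time bins are much shorter than an episode of treatment.

Our lower bound uses an alternative with heterogeneous effects. We have not determined whether a constant odds ratio permits a faster rate, nor the optimal rate for $\rho_{\rm odds}$. The results are asymptotic, and the weights have not been tuned for moderate samples.

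For practitioners who suspect a developing illness of affecting treatment, the results suggest recording treatment at many consecutive times just before the event. Under our assumptions, the pattern across these lags contains the information needed to correct the estimate.

## Appendix 1: Proof of Theorem 1

**The basic identity.** By (A1)–(A3), a subject at risk in state $u$ is treated and survives with probability $s_1(u)$. The subject then survives $j-1$ more periods and fails under treatment $a$ with probability $G^{j-1}Ke_a(u)=G^j(e_a/s)(u)$. Integrating against $\nu$ gives (2).

Put $f(z)=1-\sum_{j=1}^mw_jz^j$, and let $\|f\|_1$ be the sum of the absolute values of its coefficients. Since $k^\dagger\ge k^*+m$,
$$qE\hat C_{10}=\nu[e_1]-\sum_jw_jc_1(j),\qquad qE\hat C_{01}=\sum_jw_jc_0(j).$$
Substituting (2) and using $s=s_0+s_1$ gives
$$qE\hat C_{10}=C_{10}+\nu[s_1f(G)(e_1/s)],\qquad qE\hat C_{01}=C_{01}-\nu[s_1f(G)(e_0/s)].\tag{4}$$
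Each of $\hat C_{10},\hat C_{01},\hat R_0,\hat R_1$ averages terms bounded in absolute value by $\|f\|_1$. Each therefore has standard deviation at most $\|f\|_1/\sqrt n$.

The next lemma is a form of the classical weak stability theorem for contractions (Foguel, 1963). We include a proof.

**Lemma 1.** *Let $G$ be a bounded operator on a real Hilbert space with $\langle g,Gg\rangle>0$ for all $g\ne0$. Then $\langle h,e^{-tG}g\rangle\to0$ as $t\to\infty$, for all $g,h$.*

*Proof.* The operator $D=\{(G+G^*)/2\}^{1/2}$ is self-adjoint and injective, so its range is dense. For $g_t=e^{-tG}g$ we have $\frac d{dt}\|g_t\|^2=-2\|Dg_t\|^2$. Thus $\|g_t\|\le\|g\|$, and $\|Dg_t\|^2$ is integrable on $[0,\infty)$. It also has bounded derivative, so it tends to zero. The claim follows for $h$ in the range of $D$, and then for all $h$ by density. ∎

**(i)** Since $1-\bar\lambda\le s\le1$, the spaces $L^2(s\pi)$ and $L^2(\pi)$ have equivalent norms. Jensen's inequality and $\pi K\le C\pi$ show that $G$ is bounded on them. By (A4),
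$$\langle g,Gg\rangle_{s\pi}=\pi[(sg)K(sg)]>0\qquad(g\ne0).$$
Also $\nu\le\sum_{k\le k^*}\mu K^k\le C'\pi$, so $g\mapsto\nu[s_1g]$ is a bounded functional. Lemma 1 gives $\nu[s_1e^{-tG}(e_a/s)]\to0$.

Our $f$ is the Taylor polynomial of $e^{-tz}$ of degree $m\ge4t$. Since $0\le c_a(j)\le1$, replacing $e^{-tG}$ by $f(G)$ changes the last expression by at most
$$\sum_{j>m}t^j/j!\le\sum_{j>m}(e/4)^j\to0.$$
So both bias terms in (4) vanish. Finally $\|f\|_1/\sqrt n\le e^t/\sqrt n=n^{-1/4}$. Hence $q\hat C_{10}\to C_{10}$ and $q\hat C_{01}\to C_{01}>0$ in probability.

**(ii)** Let $G_ag=K(s_ag)$ and $h_a=e_a/s_a=\lambda^a/(1-\lambda^a)$. The reasoning behind (2) gives, for $j\ge1$,
$$\sum_{k\le k^*}P(T=k+j,\ A_{k+1}=\cdots=A_{k+j}=a)=\nu[sG_a^jh_a].$$
Thus $qE\hat R_a=\nu[sh_a]-\nu[sf(G_a)h_a]$. Since $s_a$ is bounded away from zero, the argument of (i) applies in $L^2(s_a\pi)$ and gives $q\hat R_a\to\nu[sh_a]$. The limit for $a=0$ is positive because $C_{01}>0$.

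**(iii)** Let the $U_k$ be independent uniform signs. Put $p(u)=(1+0.6u)/2$ and $\lambda^0(u)=\lambda^1(u)=0.1(1+0.8u)$. With $\pi$ uniform, $\pi[gKg]=\pi[g]^2\ge0$, and both estimands equal 1. At each time at risk, independently of the past, treatment has probability $1/2$. The outcome has probability 0.148 among the treated and 0.052 among the untreated. The one-state model with $p=1/2$, $\lambda^1=0.148$, and $\lambda^0=0.052$ has the same observed law, and both of its estimands exceed 1. ∎

**Remark (examples of persistence).** For a baseline confounder, $K=I$ and we take $\pi=\mu$.

If $\inf_uK(u,\{u\})>1/2$, write $K=(1-\epsilon)I+\epsilon\tilde K$ with $\epsilon<1/2$ and $\tilde K$ a Markov kernel. Choose $x\in(0,1)$ with $\epsilon/\sqrt x<1-\epsilon$, and set $\pi=(1-x)\sum_{i\ge0}x^i\mu\tilde K^i$. Then $\mu\le\pi/(1-x)$ and $\pi\tilde K\le\pi/x$. So $\tilde K$ has norm at most $x^{-1/2}$ on $L^2(\pi)$, and (A4) follows.

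For a progressive disease, $K$ is an upper triangular matrix with positive diagonal. Take $\pi(u)\propto L^u$. In the coordinates $\sqrt{\pi(u)}\,g(u)$, the off-diagonal entries tend to zero as $L\to\infty$, so (A4) holds for large $L$.

For a sampled reversible process, $K$ is the exponential of a self-adjoint generator and is therefore positive and injective.

## Appendix 2: Proof of Theorem 2(i)

Write $\ell=\log n$ and $\epsilon=(1-\kappa)/2$. From here on $n$ is large, and constants depend only on $\kappa$ and $M$. Define
$$\|f\|_*=\begin{cases}\sup_{z\in[\kappa,1]}|f(z)|&\text{in the reversible case,}\\ \|\zeta\mapsto f(1-\epsilon+\epsilon\zeta)\|_1&\text{in the sticky case.}\end{cases}$$
In both cases $\|f\|_*\le\|f\|_1$.

**Bias.** For every measure $0\le\nu'\le\nu$ and every function $0\le g\le\bar\lambda$,
$$|\nu'[s\,f(G)(g/s)]|\le C(k^*+1)\bar\lambda\,\|f\|_*.\tag{5}$$

In the reversible case, $G$ is self-adjoint on $L^2(s\pi)$. Its spectrum lies in $[\kappa,1]$, because
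$$\kappa\,\pi[sh^2]\le\pi[(sh)K(sh)]\le\pi[sh^2].$$
The squared norm of $g/s$ in this space is $\pi[g^2/s]\le\pi[gKg]/\kappa\le\bar\lambda^2/\kappa$. Also $\nu'\le(k^*+1)M\pi$. The Cauchy-Schwarz inequality and the spectral theorem give (5).

In the sticky case, $G=(1-\epsilon)I+\epsilon\tilde K$, where $\tilde K$ is a nonnegative kernel of mass at most one. So $f(G)$ has norm at most $\|f\|_*$ on bounded functions. Now (5) follows from $s\ge1/2$ and $\nu[1]\le k^*+1$.

**Weights.** Let $r=1-1/\ell$. In the sticky case put
$$F(z)=\exp\Big\{-(1-2\gamma)\,\ell\,\frac z{1-z}\Big\}.$$
In the reversible case put
$$F(z)=\frac{\Theta\big(\alpha\frac{1+z}{1-z}\big)}{\Theta(\alpha)},\qquad\Theta(x)=\cosh\Big(\frac\ell\pi\arccos x\Big),\qquad\alpha=\frac{1-r\kappa}{1+r\kappa}.$$

**Lemma 2.** *Let $f(z)=1-\sum_jw_jz^j$ be the Taylor polynomial of $F(rz)$ of degree $m=\lceil\ell^2/2\rceil$. Then*
$$\|f\|_1\le Cn^{1/2-\gamma}\sqrt\ell,\qquad\|f\|_*\le Cn^{-\gamma}\sqrt\ell.$$

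*Proof.* We first show that $F$ is analytic on $|z|<1$, with
$$\sup_{|z|<1}|F(z)|\le Cn^{1/2-\gamma},\qquad\|F(r\,\cdot)\|_*\le Cn^{-\gamma}\sqrt\ell.\tag{6}$$

*Reversible case.* The cosine maps the strip $|\mathrm{Re}\,\theta|<\pi/2$ onto the right half-plane and identifies only $\theta$ with $-\theta$. Since $\cosh$ is even, $\Theta$ is analytic on that half-plane, and $|\Theta|\le e^{\ell/2}=\sqrt n$ there. For $x\ge1$, $\arccos x$ is imaginary, so $|\Theta(x)|\le1$. Moreover
$$\arccos\alpha=2\arctan\sqrt{r\kappa}=\pi\gamma-O(1/\ell),$$
so $\Theta(\alpha)\ge cn^\gamma$. The map $z\mapsto\alpha(1+z)/(1-z)$ sends the unit disc to the right half-plane and $[r\kappa,1)$ to $[1,\infty)$. This gives (6).

*Sticky case.* On the open disc with diameter $[x,1]$, we have $\mathrm{Re}\{z/(1-z)\}>x/(1-x)$. Taking $x=-1$ gives the first bound.

For the second, define $\varrho$ by $r(1-\epsilon+\epsilon\varrho)=1$, so that $\varrho\ge1/r$. When $|\zeta|<\varrho$, the point $r(1-\epsilon+\epsilon\zeta)$ lies in the disc with diameter $[x,1]$ for $x=\kappa-(1+\kappa)/\ell$. Since $(1-2\gamma)\kappa/(1-\kappa)=\gamma$, we have $|F|\le Cn^{-\gamma}$ on that disc. By the Parseval and Cauchy-Schwarz inequalities, the Taylor coefficients in $\zeta$ have absolute sum at most $Cn^{-\gamma}(1-r^2)^{-1/2}\le Cn^{-\gamma}\sqrt\ell$. This gives (6).

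In both cases $F(0)=1$ and the coefficients $F_j$ are real. The same two inequalities give, for any $i\ge0$,
$$\sum_{j\ge i}|F_j|r^j\le Cn^{1/2-\gamma}r^i\sqrt\ell.$$
Taking $i=0$ bounds $\|f\|_1$. Since $r^m\le n^{-1/2}$, taking $i=m+1$ bounds $\|f-F(r\,\cdot)\|_1$ by $Cn^{-\gamma}\sqrt\ell$. Combine this with (6). ∎

**Conclusion.** We have $C_{10},C_{01}\le P(T\le k^*)\le q$. Hence (3) gives $\psi\le M$ and $(k^*+1)\bar\lambda\le Mq$. Apply (5) to (4) with $\nu'=(s_1/s)\nu$, and use Lemma 2 for both the bias and the standard deviation. This yields
$$E|\hat C_{10}-C_{10}/q|+E|\hat C_{01}-C_{01}/q|\le Cn^{-\gamma}\sqrt\ell.\tag{7}$$

By (3), $C_{01}/q\ge1/M$. If $\hat C_{01}\ge1/(2M)$, then
$$|\hat\psi-\psi|\le2M\big(|\hat C_{10}-C_{10}/q|+M|\hat C_{01}-C_{01}/q|\big).$$
Otherwise $|\hat C_{01}-C_{01}/q|\ge1/(2M)$. The same bound then holds because the truncated estimator, defined as 0 when its denominator vanishes, errs by at most $M$. Taking expectations completes the proof. ∎

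## Appendix 3: Proof of Theorem 2(ii)

A confounder with autocorrelation zero can imitate a causal effect exactly. We show that mixtures of persistent confounders can approximately imitate a small fraction of that effect. Set
$$\eta=\frac1\ell,\quad d=\lceil4\ell^2\rceil,\quad\tau=\frac1{5d^2},\quad\kappa'=\kappa+3\eta,\quad\gamma'=\gamma(\kappa'),\quad\delta=\frac1{\ell\sqrt n},\quad b=\delta^{2\gamma'}.$$
Since $\gamma'=\gamma+O(1/\ell)$ and $2\gamma'\le1$, we have $b\ge cn^{-\gamma}/\ell$. Let $\Gamma$ be the segment $[\kappa',1]$ in the reversible case, and the closed disc with that diameter in the sticky case.

**Step 1: an analytic inequality.** Every polynomial $F$ satisfies
$$b\,|F(0)|\le\sup_\Gamma|F|+\delta\sup_{|z|\le1}|F|.\tag{8}$$
This is an instance of the two-constants theorem (Ransford, 1995). To verify it, let $\Omega=\{|z|<1\}\setminus\Gamma$. In the reversible and sticky cases respectively, put
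$$h(z)=\frac2\pi\mathrm{Re}\arccos\Big(\frac{1-\kappa'}{1+\kappa'}\cdot\frac{1+z}{1-z}\Big),\qquad h(z)=\frac{\frac{\kappa'}{1-\kappa'}-\mathrm{Re}\frac z{1-z}}{\frac{\kappa'}{1-\kappa'}+\frac12},$$
using the principal branch. The function $h$ is bounded and harmonic on $\Omega$, and $h(0)=2\gamma'$. Except at $z=1$, its boundary values are 1 on the unit circle and 0 on $\Gamma$.

Let $X$ and $Z$ be the first and second suprema in (8), and assume $F\not\equiv0$. The function $\log|F|-(1-h)\log X-h\log Z$ is subharmonic and bounded above on $\Omega$. Its upper limit is nonpositive at all boundary points but one. By the extended maximum principle it is nonpositive on $\Omega$. Therefore
$$b|F(0)|\le X^{1-2\gamma'}(\delta Z)^{2\gamma'}\le X+\delta Z.$$

**Step 2: a polynomial family of null models.** A *record* is $x=(t,a_0,\ldots,a_t)$, consisting of an event time and a treatment history. Call it *short* if $t<d$.

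Given a path $y_0,y_1,\ldots$ in $[-1/2,1/2]$, let the treatment probability at time $k$ be $(1+y_k)/2$. Let the hazard be $\eta(1+y_k)$ under either treatment. Write $P^\circ$ for the law when $y\equiv0$. The probability of $x$ is then
$$P^\circ(x)\prod_{k=0}^t\{1+(2a_k-1)y_k\}(1+o_ky_k),\tag{9}$$
where $o_t=1$ and $o_k=-\eta/(1-\eta)$ for $k<t$. Note that $|o_k|\le1$.

Let $Q_z$ be the law when $y_k=\tau\xi_k$, where $\xi$ is the chain on $\{-1,1\}$ with uniform initial law and transition probabilities $(1+z\xi\xi')/2$. The path $(\xi_0,\ldots,\xi_{d-1})$ has weight $2^{-d}\prod_{i=1}^{d-1}(1+z\xi_{i-1}\xi_i)$. Using these weights for complex $z$ makes $Q_z(x)$ a polynomial in $z$ for each short $x$.

For $I\subseteq\{0,\ldots,d-1\}$, expanding the weight shows that the moment $E_z\prod_{i\in I}\xi_i$ is zero if $|I|$ is odd and a power of $z$ if $|I|$ is even. All these moments have modulus at most 1 when $|z|\le1$. Expanding (9) therefore gives
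$$|Q_z(x)|\le(1+\tau)^{2d}P^\circ(x)\le2P^\circ(x)\qquad(|z|\le1,\ x\text{ short}).\tag{10}$$

At $z=0$ the periods are independent. So $Q_0$ is also the law of the one-state causal model $P^c$ with
$$p=1/2,\qquad\lambda^1=\eta(1+\tau^2),\qquad\lambda^0=\eta(1-\tau^2).$$

**Step 3: control on $\Gamma$ by persistent null models.** For a real function $\phi$ on short records, write $\phi\cdot P=\sum_{x\text{ short}}\phi(x)P(x)$. We construct a family $\mathcal K$ of finite-state null models such that
$$\sup_{z\in\Gamma}|\phi\cdot Q_z|\le3\max_{P\in\mathcal K}|\phi\cdot P|.\tag{11}$$
In the reversible case, take $\mathcal K=\{Q_z:\kappa'\le z\le1\}$.

In the sticky case, let $\epsilon'=(1-\kappa')/2$. Let $N_k$ be a counter that starts at 0, increases by one with probability $\epsilon'$ at each step, and stops at $d-1$. For $v=(v_0,\ldots,v_{d-1})\in[-1/2,1/2]^d$, let $S_v$ be the null model with state $N_k$ and $y_k=v_{N_k}$. Take $\mathcal K=\{S_v\}$. By (9), $\Phi(v)=\phi\cdot S_v$ is a polynomial of degree at most $2d$ in each coordinate.

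Write $z\in\Gamma$ as $1-\epsilon'+\epsilon'\zeta$ with $|\zeta|\le1$. For real $\zeta$, a sign chain with parameter $\zeta$, read at the times $N_0,\ldots,N_{d-1}$, is a sign chain with parameter $z$. Hence
$$\phi\cdot Q_z=E_\zeta\,\Phi(\tau\xi_0,\ldots,\tau\xi_{d-1}).$$
Both sides are polynomials in $\zeta$, so this also holds for complex $\zeta$.

For a univariate polynomial $g$ and a sign $\xi$, write $g(\tau\xi)=\mathcal Eg+\xi\,\mathcal Og$, where
$$\mathcal Eg=\tfrac12\{g(\tau)+g(-\tau)\},\qquad\mathcal Og=\tfrac12\{g(\tau)-g(-\tau)\}.$$
Let $\|g\|$ be the maximum of $|g|$ on $[-1/2,1/2]$. Bernstein's inequality states that $|g'(y)|\le2d\|g\|/\sqrt{1/4-y^2}$ for $|y|<1/2$ when $g$ has degree at most $2d$. Consequently $|\mathcal Og|\le5d\tau\|g\|=\|g\|/d$, while $|\mathcal Eg|\le\|g\|$.

Apply this decomposition in each coordinate of $\Phi$, and use the moment bound from Step 2. We obtain
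$$|\phi\cdot Q_z|\le\sum_{I\subseteq\{0,\ldots,d-1\}}d^{-|I|}\max|\Phi|=(1+1/d)^d\max|\Phi|\le3\max|\Phi|.$$
This proves (11).

**Step 4: duality.** Apply (8) to $F(z)=\phi\cdot Q_z$. By (10) and (11), every $\phi$ satisfies
$$b\,\phi\cdot P^c\le3\max_{P\in\mathcal K}|\phi\cdot P|+2\delta\,|\phi|\cdot P^\circ.$$
Regard laws as vectors indexed by the finitely many short records. The right side is the support function of the compact convex set
$$3\,\mathrm{conv}(\mathcal K\cup-\mathcal K)+\{\Delta:|\Delta|\le2\delta P^\circ\}.$$
By the separating hyperplane theorem, $bP^c$ belongs to this set. So there are $\theta\in[0,1]$ and finite mixtures $P',P''$ of models in $\mathcal K$ with
$$|bP^c+3(1-\theta)P''-3\theta P'|\le2\delta P^\circ\quad\text{on short records.}\tag{12}$$

**Step 5: the two models.** Let $P^*$ be the one-state null model with $p=1/2$ and hazard $(1-\kappa)/2$. Put
$$\tilde P_0=P^*+P^\circ+3\theta P',\qquad\tilde P_1=P^*+P^\circ+3(1-\theta)P''+bP^c.$$
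Both have total mass in $[2,6]$. Normalize them to obtain $P_0$ and $P_1$, and treat the mixture label as a baseline confounder. Both models have finitely many states. Treatment has no effect under $P_0$ and is never protective under $P_1$.

We check that they belong to $\mathcal P$. Models in $\mathcal K$ have $s\ge1-3\eta/2$. They satisfy the chosen confounder condition because
$$\kappa'(1-3\eta/2)\ge\kappa,\qquad\tfrac12(1+\kappa')(1-3\eta/2)\ge\tfrac12(1+\kappa).$$
The one-state models have $s\ge(1+\kappa)/2$ and satisfy both conditions. Each condition passes to mixtures, with $\pi=\mu$ in the reversible case. The component $P^*$ alone contributes at least $(1-\kappa)/48$ to $C_{01}$. So (3) holds by the assumption on $M$.

The quantities $C_{10}$ and $C_{01}$ are linear in the mixture. Null components contribute nothing to $C_{10}-C_{01}$, and $P^c$ contributes at least $(\lambda^1-\lambda^0)/4=\eta\tau^2/2$ per unit mass. Since $C_{01}\le6$ for $\tilde P_1$,
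$$\psi(P_1)-1\ge b\eta\tau^2/12\ge cn^{-\gamma}\ell^{-10}.$$

**Step 6: indistinguishability.** Every hazard is at least $\eta/2$. Each component therefore gives probability at most $(1-\eta/2)^d\le n^{-2}$ to records that are not short. By (12) and $\tilde P_0\ge P^\circ$,
$$\sum_x\Big(\sqrt{\tilde P_0(x)}-\sqrt{\tilde P_1(x)}\Big)^2\le4\delta^2+12n^{-2}.$$

The law of a case is obtained by restricting to $\{T\le k^\dagger\}$ and normalizing. The law of a cohort member is obtained by normalizing alone. Under $\tilde P_0$, the normalizing mass is at least $P^*(T=0)=(1-\kappa)/2$ in either case. Nonzero vectors satisfy
$$\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|.$$
So the Hellinger distance for one observation is at most $C\delta$. Squared Hellinger distance is subadditive over independent observations. The total variation distance for $n$ observations is thus at most $C\sqrt n\,\delta=C/\ell$.

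Finally, by Le Cam's two-point bound, every estimator has expected error at least $\{\psi(P_1)-1\}(1-C/\ell)/4$ under one of the two models. Together with part (i), this gives the minimax rate. ∎

## Appendix 4: Proof of Theorem 3

Let $\nu^1=\sum_{k\le k^*}P(T\ge k,\ A_k=1,\ U_k\in\cdot\,)$. By (A2), $\nu^1\le\nu\le\sum_{k\le k^*}\mu K^k$, which is all that the proof of (5) requires of these measures. Write $f(z)=\sum_{j=0}^mf_jz^j$. For any $\beta>0$,
$$\hat C_{10}-\beta\hat C_{01}=\mathbb P_n\Big[\beta^{1-A_T}\sum_{j=0}^mf_jA_{T-j}\mathbb 1\{0\le T-j\le k^*\}\Big].$$
For $\beta\le M$, Lemma 2 bounds its standard deviation by $Cn^{-\gamma}\sqrt\ell$. It remains to bound its mean.

**(i)** Under the null, the probability of survival in state $u$ is $s(u)$ whatever the treatment. Hence for every $j\ge0$, including $j=0$,
$$\sum_{k\le k^*}P(A_k=1,\ T=k+j)=\nu^1[sG^j(\lambda^0/s)].$$
So $qE(\hat C_{10}-\hat C_{01})=\nu^1[sf(G)(\lambda^0/s)]$. Apply (5), Lemma 2, and $(k^*+1)\bar\lambda\le Mq$.

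**(ii)** Since $\beta^{1-a}\lambda^a=\lambda^1$ for both values of $a$, assumption (A1) gives
$$E[\beta^{1-A_{k+j}}A_k\mathbb 1\{T=k+j\}]=E[A_k\mathbb 1\{T\ge k+j\}\lambda^1(U_{k+j})].$$
Replacing $\mathbb 1\{T\ge k+j\}$ by $\mathbb 1\{T\ge k\}$ changes the right side by at most $j\bar\lambda^2$. After this replacement, (A2) shows that the sum over $k\le k^*$ is $\nu^1[K^j\lambda^1]$. Therefore
$$q\,|E(\hat C_{10}-\beta\hat C_{01})|\le|\nu^1[f(K)\lambda^1]|+(k^*+1)\,m\bar\lambda^2\|f\|_1.$$
Bound the first term by (5) with $s\equiv1$, and use $m\bar\lambda\le n^{-1/2}$ in the second. Lemma 2 completes the bound.

**(iii)** The claim about size follows from (i) and Markov's inequality. On $\mathcal P$ we have $|C_{10}-C_{01}|/q\ge|\psi-1|/M$. The claim about power then follows from (7) and Markov's inequality. ∎
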